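# The local Gaussian cross-spectrum determines the lagged copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian time series the local Gaussian cross-spectrum reduces to the ordinary one, and differences between the two are read as signs of nonlinear dependence. This paper shows that no pairwise dependence goes unnoticed. With a Gaussian kernel and normalised marginals, any two distinct nondegenerate copulas have different local Gaussian correlations at almost every combination of point and bandwidth. An arbitrarily small open set of points and bandwidths therefore determines every lagged copula of a stationary series. In particular, the local spectrum equals the ordinary one only if all lagged copulas are Gaussian, and it vanishes only under independence at every lag. No density is required, and the uniqueness of the local Gaussian fit, usually assumed, is proved to hold almost everywhere. The proof uses functional transcendence.

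## 1 Introduction

The local Gaussian correlation of Tjøstheim and Hufthammer (2013) is obtained by fitting a bivariate normal density near a point and keeping one of its five parameters. Jordanger and Tjøstheim (2022) used it to define a local auto-spectrum. Jordanger and Tjøstheim (2017), hereafter JT17, defined the corresponding cross-spectrum, and used it to detect non-Gaussian dependence and to compare fitted models with data.

These applications rest on one implication: equal distributions have equal local Gaussian correlations. Their reach depends on the converse, which is not evident. Four of the five fitted parameters are discarded, and the remaining one comes from a nonconvex minimisation whose solution may jump as the point moves. This paper proves the converse.

**The classical (global) approach:** The ordinary spectrum records only covariances. It cannot, for example, distinguish a GARCH process from independent noise.

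**Modifications of the classical approach:** The generalised spectrum of Hong (1999) and the copula spectra of Dette et al. (2015) and Baruník and Kley (2019) retain all pairwise dependence. For given marginals they are affine in the lagged distributions, and this property follows by Fourier inversion. They do not reduce to the ordinary spectrum for Gaussian series.

**The local Gaussian approach:** The closest earlier statements are collected in Tjøstheim et al. (2022). There a vanishing local correlation characterises independence under additional conditions on the local means and variances. Tests of independence and of copula models based on the local correlation were proposed by Berentsen and Tjøstheim (2014) and Berentsen et al. (2014). Uniqueness of the population fit is an assumption in Tjøstheim and Hufthammer (2013) and in JT17.

The results below need no conditions on the other four parameters, and they separate any two nondegenerate copulas. The local Gaussian spectra, taken over points and bandwidths, thus carry as much information as the copula spectra while still reducing to the ordinary spectrum in the Gaussian case.

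**The method:** The likelihood equations consist of five algebraic equations in six unknowns, together with one exponential equation. For a non-Gaussian law the solution turns out to be transcendental over the field of local moments. Two such solutions can be algebraically related only if they coincide. The last step adapts an argument of Ax (1971) and Rosenlicht (1976). Ax's theorem has recently been applied to a different statistical problem, the modes of Gaussian mixtures; see Améndola and Rodriguez (2026).

**An overview of the paper:** Section 2 gives the definitions and the main theorems, Section 3 treats model testing, and Section 4 concludes. Appendix A proves the theorems from the underlying results in Appendix B.

## 2 Definitions and main results

### 2.1 The local Gaussian correlations

Let $\mathcal P$ be the set of probability laws on $\mathbb R^2$ that have standard normal marginals and are not concentrated on a line. These correspond to all bivariate copulas except the two Fréchet bounds. Let $\psi(w;\theta)$ be the normal density with $\theta=(\mu,\Sigma)$, $\Sigma>0$, and let $K_b$ be the $N(0,b^2I)$ density.

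**Definition 2.1.** For $P\in\mathcal P$, a point $v\in\mathbb R^2$ and a bandwidth $b>0$, a *local Gaussian fit* is a global minimiser of the penalty of Hjort and Jones (1996),
$$q(\theta)=\int K_b(w-v)\,\psi(w;\theta)\,dw-\int K_b(w-v)\log\psi(w;\theta)\,P(dw).$$
Its correlation $\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$ is denoted by $\rho_{v,b}(P)$.

A fit always exists (Appendix B.1). If there are several, any one may be chosen, and all statements hold for every choice.

### 2.2 The local Gaussian cross-spectrum

Let $\{Y_t\}$ be a strictly stationary multivariate series with continuous marginal distribution functions $G_k$. Fix components $k,\ell$, and let $P_h$ be the law of
$$\big(\Phi^{-1}(G_k(Y_{k,t+h})),\ \Phi^{-1}(G_\ell(Y_{\ell,t}))\big).$$
It is assumed that $P_h\in\mathcal P$. When $k=\ell$, the lag $h=0$ is exempt and is given correlation 1.

**Definition 2.2.** When the series converges absolutely, the *local Gaussian cross-spectrum* is
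$$f_{v,b}(\omega)=\sum_{h\in\mathbb Z}\rho_{v,b}(P_h)\,e^{-2\pi i\omega h}.$$

**Lemma 2.1.** *If the strong mixing coefficients of $\{Y_t\}$ are summable, then $f_{v,b}$ exists for every $(v,b)$.*

### 2.3 Identification theorems

Call a set of pairs $(v,b)$ *negligible* if it is Lebesgue null and, for all but countably many $b$, its section at $b$ is a null subset of $\mathbb R^2$.

**Theorem 2.1.** *For every $P\in\mathcal P$, the local Gaussian fit is unique outside a negligible set.*

**Theorem 2.2.** *If $P,\tilde P\in\mathcal P$ and $P\neq\tilde P$, then*
$$\rho_{v,b}(P)\neq\rho_{v,b}(\tilde P)$$
*outside a negligible set.*

**Theorem 2.3.** *Let $V$ be a set of pairs $(v,b)$ of positive measure on which the spectra exist. Equalities of spectra are understood for all $\omega$ and almost all $(v,b)\in V$.*

1. *Two series have the same local Gaussian cross-spectrum if and only if they have the same $P_h$ for every $h$.*
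2. *$f_{v,b}$ does not depend on $(v,b)$ if and only if every $P_h$ is Gaussian. It is then the ordinary cross-spectrum of the normalised series.*
3. *For $k\ne\ell$, $f_{v,b}=0$ if and only if $Y_{k,t+h}$ and $Y_{\ell,t}$ are independent for every $h$.*
4. *For $k=\ell$, $f_{v,b}$ is real if and only if $P_h=P_{-h}$ for every $h$, that is, the series is pairwise time reversible.*

Item 2 gives the converse, at the level of pairs, of Lemma 2.1(1) in JT17. The set $V$ may consist of arbitrarily small bandwidths and of points in any small disc.

## 3 Interpretations

### 3.1 Sanity testing of a model

JT17 compares data visually with simulations from a model and leaves a formal test to future work. For a fully specified model, Theorem 2.2 gives a test that detects every pairwise misspecification up to the truncation lag $m$. The device of a random test location is that of Chwialkowski et al. (2015).

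Draw one pair $(v,b)$ from any density, independently of the data. Let $\hat\rho(h)$ be the correlation of Definition 2.1 for the empirical law of the lag $h$ pairs of normal scores, with a fixed measurable rule for ties and degenerate samples. With $P^0_h$ the laws under the model, put
$$S_n=\sum_{|h|\le m}\big(\hat\rho(h)-\rho_{v,b}(P^0_h)\big)^2 .$$
Reject if $S_n$ exceeds its values in $J$ independent simulations from the model, each of the same length $n$ as the data.

**Theorem 3.1.** *Let the data and the model be stationary and ergodic. The test has level at most $1/(J+1)$. If $P_h\ne P_h^0$ for some $|h|\le m$, then for almost every draw of $(v,b)$ its power tends to one as $n\to\infty$.*

### 3.2 What the diagonal misses

The exceptional set in Theorem 2.2 can contain a surface. A law and its mirror image in the diagonal have the same local correlations at all diagonal points, for all bandwidths. Plots restricted to the diagonal therefore cannot identify the copula.

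## 4 Conclusion

The local Gaussian cross-spectrum is a complete description of the pairwise copula structure of a stationary series. The theorems concern the Gaussian kernel at positive bandwidths, and they make no claim about the limit $b\to0$ alone. It remains open whether the countably many exceptional bandwidths can actually occur.

## Appendix A: The proofs of the theorems

**Proof of Theorems 2.1 and 2.2.** If $P$ is Gaussian with density $g$, the unique fit is $g$, since $\psi-g\log\psi$ is minimised pointwise at $\psi=g$.

In general, consider the triples $((v,b),\theta,\tilde\theta)$ that violate the conclusion: two distinct fits to $P$ for Theorem 2.1, or fits to $P$ and $\tilde P$ with equal correlation for Theorem 2.2. Over a compact box of pairs $(v,b)$ the fits lie in a compact set, on which the penalty is analytic (Appendix B.1). The set of triples is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$.

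Definable choice and analytic cell decomposition (van den Dries and Miller, 1996) leave two possibilities for its projection to the box. Either it has dimension at most two, and then only finitely many of its $b$-sections have positive area. Or it contains an open set on which $\theta$ and $\tilde\theta$ can be chosen analytically. It suffices to exclude the second possibility.

For Theorem 2.2, one of the laws, say $P$, must be non-Gaussian. By Lemmas B.1 and B.4, $\rho^2$ is transcendental over the field $\mathbb F$ of Appendix B.4. In particular it is not constant, so $\tilde P$ is non-Gaussian too. Since $\rho^2=\tilde\rho^2$, Theorem B.1 gives $P=\tilde P$, a contradiction.

For Theorem 2.1, the two selections give equal values of the function $\bar q$ in (B.1). Differentiate this equality, as in the uniqueness argument of Cox (2020). Both selections are stationary points, so they give the same function $D$ in (B.7). This function is transcendental by Lemmas B.1 and B.4, and Theorem B.1 gives $\theta=\tilde\theta$. ∎

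**Proof of Lemma 2.1.** The penalty depends on $P$ only through the six integrals
$$\int K_b(w-v)\,w_1^iw_2^j\,dP,\qquad i+j\le2.$$
Each integrand is a product of bounded functions of $w_1$ and of $w_2$. The integrals for $P_h$ therefore differ from those for $N(0,I)$ by $O(\alpha(|h|))$, where $\alpha$ is the mixing coefficient. For $N(0,I)$ the fit is unique, and the Hessian is a positive definite weighted Fisher information. Compactness and the implicit function theorem give $\rho_{v,b}(P_h)=O(\alpha(|h|))$. ∎

**Proof of Theorem 2.3.** Equal spectra have equal Fourier coefficients. Apply Theorem 2.2 to $P_h$ and, respectively, the law for the other series, the Gaussian law with the constant correlation in question, $N(0,I)$, and $P_{-h}$. The converses follow from Theorem 2.1. ∎

**Proof of Theorem 3.1.** The level follows from exchangeability. On the copula scale the six integrands above are uniformly continuous on $[0,1]^2$. By the ergodic theorem and the Glivenko–Cantelli theorem, their empirical versions converge almost surely. Hence $\hat\rho(h)\to\rho_{v,b}(P_h)$ whenever the fit is unique. By Theorems 2.1 and 2.2, for almost every $(v,b)$ the simulated statistics tend to zero, while $S_n$ has a positive limit. ∎

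## Appendix B: The underlying results

Transposes of complex vectors are never conjugated. The symbol $\asymp$ means that the ratio of the two sides is bounded away from $0$ and $\infty$ in modulus.

### B.1 The likelihood equations

Put
$$x=(\xi,\eta)=(v/b^2,\,1/b^2),\qquad k_x(w)=\exp(\xi^\top w-\eta|w|^2/2),\qquad M(x)=\int k_x\,dP .$$
Since the marginals are normal, $M$ is holomorphic on $\Omega=\mathbb C^2\times\{\operatorname{Re}\eta>-1/2\}$. On $\eta=0$, it and its partial derivatives are entire in $\xi$ of order at most two.

For real $x$, the law $P_x=k_xP/M$ has mean $\bar w=\nabla_\xi\log M$ and covariance $C=\nabla^2_\xi\log M>0$. Up to a positive factor and an additive constant, the penalty is
$$\bar q=\kappa+\tfrac12\log\det\Sigma+\tfrac12\operatorname{tr}\Sigma^{-1}\{C+(\bar w-\mu)(\bar w-\mu)^\top\},\qquad \kappa=\frac1M\int k_x\psi\,dw>0. \tag{B.1}$$
The terms after $\kappa$ form a Gaussian negative log-likelihood, which tends to infinity as $\theta$ leaves compact sets. So minimisers exist, and they stay in a compact set when $(x,M,\bar w,C)$ does.

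Write
$$t=1-\kappa,\quad Z=I+\eta\Sigma,\quad \Lambda=I+t\eta\Sigma,\quad \zeta=\xi-\eta\bar w,\quad a=\Sigma Z^{-1}(\xi-\eta\mu).$$
After normalisation, $k_x\psi$ is the $N(\mu+a,\Sigma Z^{-1})$ density. The scores span the quadratic polynomials with $\psi$-mean zero. Stationarity thus says that $P_x$ has the same first two moments as the signed mixture $\kappa N(\mu+a,\Sigma Z^{-1})+tN(\mu,\Sigma)$, that is,
$$\bar w=\mu+\kappa a,\qquad C=\Sigma Z^{-1}\Lambda+\kappa t\,aa^\top. \tag{B.2}$$
From now on (B.2) is regarded as five rational equations in the six unknowns $(\kappa,\theta)$.

At a fit, $\Lambda>0$. This is clear if $t\ge0$, and follows from $C>0$ if $t<0$. With $T=\Sigma\Lambda^{-1}$, (B.2) gives
$$a=T\zeta,\qquad C=TG^{-1}+\kappa t\,aa^\top,\qquad G=Z\Lambda^{-2}=(I+\kappa\eta T)(I-t\eta T). \tag{B.3}$$
Evaluating the Gaussian integral in (B.1) gives the sixth equation,
$$\exp(2L)=M^2R,\qquad R=\kappa^2\det Z, \tag{B.4}$$
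where
$$2L=\frac{\xi^\top\xi-\zeta^\top G\zeta}{\eta}=2\xi^\top\bar w-\eta\,\bar w^\top\bar w-(\kappa-t)\zeta^\top a+\eta\kappa t\,a^\top a.$$
For an arbitrary solution of (B.2), put $\lambda=2L-\log(M^2R)$.

When $\eta=0$, put $y=\xi^\top\Sigma\xi$ and $\gamma=\xi^\top C\xi$. The equations become
$$\gamma=y+\kappa t y^2,\qquad L=\xi^\top\bar w+(\tfrac12-\kappa)y, \tag{B.5}$$
$$\Sigma=C-(\gamma-y)\gamma^{-2}\,C\xi\xi^\top C. \tag{B.6}$$

**The convex branch:** Let $\vartheta$ be the natural parameter of $\psi$, let $\Psi$ be the log-partition function, and let $\vartheta_x$ be the shift of $\vartheta$ caused by the factor $k_x$. Let $\mathbf m$ collect the first two moments of $P_x$. For fixed $\kappa$, (B.2) is the stationarity condition of
$$t\,\Psi(\vartheta)+\kappa\,\Psi(\vartheta+\vartheta_x)-\vartheta^\top\mathbf m .$$
For real $x$ with $\eta\ge0$ and $0<\kappa<1$, this function is coercive and has a positive definite Hessian. Hence there is exactly one real solution $\theta^*(x,\kappa)$ with $\Sigma>0$, and it is analytic, also at $\eta=0$. It will be called the *convex branch*. The Hessian is also positive definite at $\kappa=1$, so any such solution with $\kappa=1$ continues analytically into the convex branch.

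The derivative $\xi^\top\nabla_\xi\bar q$, taken at fixed $\theta$ and evaluated at a fit, is
$$D=\kappa t\,\xi^\top a+\kappa\,a^\top\Sigma^{-1}C\xi+\tfrac12\operatorname{tr}\Big(\Sigma^{-1}\sum_j\xi_j\frac{\partial C}{\partial\xi_j}\Big). \tag{B.7}$$

**Lemma B.1.** *On the convex branch at $\eta=0$, each of $\rho^2$, $D$ and $\lambda$ depends on $\kappa$.*

*Proof.* Take $\xi_1\xi_2\neq0$. By (B.6), $\rho^2$ is a rational function of $y$ that equals 1 at $y=0$ and is less than 1 at $y=\gamma$, and $y$ varies with $\kappa$. Replacing $\kappa$ by $1-\kappa$ leaves $y$ and $\Sigma$ unchanged, so it changes $D$ by $(1-2\kappa)\gamma$. Finally, $\lambda=-2\log\kappa$ at $\xi=0$. ∎

### B.2 Every fit is connected to the convex branch

**Lemma B.2.** *Let $x$ be real, with $\eta>0$, and let $\zeta$ and $C\zeta$ be linearly independent. Then every fit $(\kappa,\theta)$ at $x$ is joined to the convex branch by a path of real solutions of (B.2) at $x$. Along the path, the Jacobian of (B.2) in $(\kappa,\theta)$ has rank five.*

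*Proof.* Only the case $\kappa>1$ needs an argument. Put
$$r=\sqrt{1-1/\kappa},\qquad Y=\sqrt{-\kappa t}\,\eta T,\qquad s=\zeta/\sqrt\eta,\qquad A=\eta C.$$
Then (B.3) reads
$$\phi_r(Y)=A+Yss^\top Y,\qquad \phi_r(y)=\frac1{1+ry}-\frac r{r+y}. \tag{B.8}$$
Conversely, each solution with $0<r<1$ and $Y>0$ gives a solution of (B.2) with $\Sigma=T(I+rY)^{-1}>0$.

*Step 1: a plane curve.* Let $y_1\ge y_2$ be the eigenvalues of $Y$, and put $p=y_1y_2$ and $N=A+p\,ss^\top$. The off-diagonal part of (B.8) says that an eigenbasis of $Y$ diagonalises $N$. In an orthonormal basis whose first vector is parallel to $s$, one has $N_{12}=A_{12}\ne0$. So the eigenvalues $\nu_1(p)>\nu_2(p)$ of $N$ are separated uniformly in $p$. Also $y_1\ne y_2$, since otherwise (B.8) would make $N$ scalar.

Reflect $\psi$ in the line through $v$ and $\bar w$, which has direction $s$. This changes only the term $\operatorname{tr}\Sigma^{-1}C$ in (B.1). Minimality therefore gives $A_{12}\Sigma_{12}\geq0$ in the basis just used. Since $\Sigma$ is a linear combination of $I$ and $N$, the eigenvector for $y_1$ is the eigenvector for $\nu_1$.

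Now use the eigenbasis of $N$, in which $s_i^2=\nu_i'(p)$. Equation (B.8) reduces to
$$\phi_r(y_i)=n_i,\qquad n_i:=\nu_i(p)+(y_i^2-p)\,s_i^2=A_{ii}+y_i^2s_i^2,\qquad i=1,2 .$$
As $r$ runs from 0 to 1, $\phi_r(y)$ decreases from 1 to 0. So where $n_i<1$, the $i$th equation defines a smooth function $r_i(y_1,y_2)$. The fit lies on
$$\Gamma=\{y_1>y_2>0:\ r_1=r_2\},$$
and every point of $\Gamma$ is a solution.

*Step 2: $\Gamma$ is smooth and has no closed component.* One has $\partial_r\phi_r(y)=-y/\varpi(y)$, where
$$\varpi(y)=\{(1+ry)^{-2}+(r+y)^{-2}\}^{-1}$$
increases with $y$. Moreover $\nu_1''=-\nu_2''\ge0$. On $\Gamma$, put
$$\varpi_i=\varpi(y_i),\qquad \pi_i=\phi_r'(y_i)-2y_is_i^2,\qquad \Theta=(\varpi_1-\varpi_2)(y_1-y_2)\,p\,\nu_1''\ge0 .$$
Since $dn_i=2y_is_i^2\,dy_i+y_i(y_1-y_2)\nu_1''\,dp$,
$$d(r_1-r_2)=(\varpi_1\pi_1-\Theta)\,d\log y_1-(\varpi_2\pi_2+\Theta)\,d\log y_2 .$$

Suppose that the first coefficient vanishes. Then $\pi_1\ge0$, so $\phi_r'(y_1)\ge0$, which means $y_1\le1$. On $(0,1]$,
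$$\phi_r'''(y)=6r(r+y)^{-4}-6r^3(1+ry)^{-4}>0.$$
The trapezoidal inequality for the convex function $\phi_r'$ gives
$$\pi_1+\pi_2\ \ge\ 2\,\frac{n_1-n_2}{y_1-y_2}-2y_1s_1^2-2y_2s_2^2=2\,\frac{\nu_1-\nu_2}{y_1-y_2}>0 .$$
Hence
$$\varpi_2\pi_2+\Theta=\varpi_1\pi_1+\varpi_2\pi_2\ge\varpi_2(\pi_1+\pi_2)>0.$$

So the gradient of $r_1-r_2$ never vanishes on $\Gamma$, and whenever it is vertical it points downwards. On a closed component it would then point inwards at the highest point and outwards at the lowest, which is impossible. The rank assertion also follows, because the off-diagonal equation has derivative $\pm(\nu_1-\nu_2)\ne0$ with respect to the angle of the eigenbasis.

*Step 3: the ends.* Let $c_1>c_2$ be the eigenvalues of $A$. By (B.8), $A\le\phi_r(Y)<I$, so $c_1<1$. The bounds
$$c_2\le\phi_r(y_i)\le\min\Big(\frac{1-r}{1+r},\ \frac{y_i}r,\ \frac1{ry_i}\Big),\qquad n_1-n_2\ge\nu_1-\nu_2$$
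show that $\Gamma\cap\{r\ge r_0\}$ is compact for each $r_0>0$. Thus $r\to0$ at both ends of the component that contains the fit.

As $r\to0$, $y_1$ stays bounded, because $y_1^2s_1^2<1$ and $s_1^2\ge\nu_1'(0)>0$. Also $y_2/r$ stays bounded, because $n_2$ stays away from 1. Hence $p\to0$, $y_2/r\to c_2/(1-c_2)$, and
$$\frac{y_1}{r+y_1}=c_1+y_1^2\,\nu_1'(0)+o(1).$$
So either $y_1/r\to c_1/(1-c_1)$, or $y_1^2\to(1-c_1)/\nu_1'(0)$.

Near the second limit, the implicit function theorem in the variables $(y_1,y_2/r)$ gives exactly one solution for each small $r$. At most one end is therefore of this kind. Along the other end, $\kappa\to1$ and $\eta\Sigma\to A(I-A)^{-1}>0$. This limit is a solution with $\kappa=1$, which continues into the convex branch. ∎

### B.3 Complex solutions at infinite bandwidth

**Lemma B.3.** *Fix a real $\xi\ne0$ for which $C(\xi,0)$ is not scalar. Let $(\kappa,\theta)$ be a complex solution of (B.2), given by convergent Puiseux series in $\eta$, with $\kappa\det Z\det\Lambda\not\equiv0$ and $\partial_\eta\lambda$ bounded. As $\eta\to0$, the quantities $\kappa$, $L$ and $y:=\zeta^\top a$ have finite limits satisfying (B.5), and one of the following holds.*

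- *Type I: $R\to\kappa^2$, and $\Sigma$ converges to the matrix (B.6).*
- *Type II: the limit of $\kappa$ is not 1, and $R\to\kappa^3/(\kappa-1)$.*

*Proof.* Every Puiseux series has a limit, possibly infinite. Comparing leading terms in $2\partial_\eta L-\partial_\eta R/R=O(1)$ shows that $L$ is bounded and $R\asymp1$. Put $E=\sqrt{-\kappa t}\,a$ and $F=TG^{-1}=C+EE^\top$. Boundedness of $L$ means
$$\zeta^\top(G-I)\zeta/\eta=(\kappa-t)\zeta^\top a+\eta E^\top E=O(1). \tag{B.9}$$
The eigenvalues $z_i,\tau_i,g_i,f_i$ of $Z,T,G,F$ are related by
$$\eta\tau_i=\frac{z_i-1}{\kappa+tz_i},\qquad g_i=\frac{z_i}{(\kappa+tz_i)^2},\qquad \eta f_i=\frac{(z_i-1)(\kappa+tz_i)}{z_i}. \tag{B.10}$$

*Step 1: $E$ is bounded.* Suppose not, and let $E/\|E\|\to n$.

*The case $n^\top n=0$.* Here $n$ is proportional to $(1,\pm i)$, so $\xi^\top n\ne0$ and $n^\top C^{-1}n\ne0$. Now
$$G\zeta=F^{-1}a=\frac{C^{-1}a}{1+E^\top C^{-1}E},$$
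and $\zeta^\top G\zeta\to|\xi|^2$ by (B.9). Hence $\|E\|^2=O(\|a\|)$. Since $\|E\|^2=|\kappa t|\,\|a\|^2$, it follows that $\kappa t\to0$ and $\kappa-t\to\pm1$. The middle expression in (B.9) is then $\asymp\|a\|\to\infty$, a contradiction.

*The case $n^\top n\ne0$.* Here $F$ has distinct eigenvalues and a convergent eigenbasis that is orthonormal for the bilinear form. This basis also diagonalises $T$. In it,
$$f_1\sim E_1^2\to\infty,\qquad E_2=-C_{12}/E_1\to0,\qquad f_2=C_{22}+o(1),\qquad E_i^2=-\kappa t\,\tau_i^2\zeta_i^2 .$$
Put
$$\delta_i=(g_i-1)\zeta_i^2/\eta=(\kappa-t)\tau_i\zeta_i^2+\eta E_i^2,$$
so that $\delta_1+\delta_2=O(1)$. The term $\delta_2$ is bounded. If $\kappa\to\infty$, this holds because $(\kappa-t)\tau_2\zeta_2=O(E_2)$. If $\kappa$ is bounded, it holds because $\tau_2\zeta_2^2=f_2(\zeta_2^2+\eta\delta_2)$. So $\delta_1$ is bounded too.

On the other hand, $\tau_1/g_1=f_1\sim E_1^2$ gives
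$$\delta_1=\tau_1\zeta_1^2\,(\kappa-t-\kappa t\eta\tau_1),\qquad \tau_1\zeta_1^2\sim-\frac1{\kappa t\,g_1}.$$
This yields the contradiction $\delta_1\to\infty$ once it is shown that $\kappa t\to0$, $g_1=O(1)$ and $\kappa t\eta\tau_1\to0$.

- Suppose $\zeta_1\not\to0$. Then $g_1\to1$, so $\tau_1\sim f_1\to\infty$ while $\kappa t\tau_1$ is bounded. All three claims follow.
- Suppose $\zeta_1\to0$. Then the second basis vector tends to $\pm\xi/|\xi|$, so $g_2\to1$ and $\tau_2\to\gamma/|\xi|^2>0$. Now $E_2\to0$ forces $\kappa t\to0$. Hence $z_2\to1$ and $\kappa^2z_1\asymp1$. Whether $t\to0$ or $\kappa\to0$, (B.10) shows that $g_1$ and $\eta\tau_1$ are bounded.

*Step 2: the limits.* Now $F$ is bounded, so $\eta f_i\to0$. By (B.10), $\kappa\to0$ would keep both $z_i$ bounded, and $\kappa\to\infty$ would force both $z_i\to1$. Either contradicts $R\asymp1$. So $\kappa\asymp1$, which excludes $z_i\to0$, and then $R\asymp1$ excludes $z_i\to\infty$.

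Each $z_i$ therefore tends either to 1, in which case $\eta\tau_i\to0$, or to $-\kappa/t$, in which case $t\not\to0$ and $\eta\tau_i\to\infty$. Note that $\eta F=\varphi(\eta T)$, where $\varphi(s)=s/\{(1+\kappa s)(1-ts)\}$.

If both $z_i\to1$, inverting $\varphi$ near 0 gives $T=F+O(\eta)$. Then $\Sigma$ converges, and type I holds.

If neither does, inverting $\varphi$ near $\infty$ gives $(\eta T)^{-1}=O(\eta)$. As $a$ is bounded, $\zeta=T^{-1}a\to0$, a contradiction.

Finally, let $z_1\to1$ and $z_2\to-\kappa/t$. Then $R\to\kappa^3/(\kappa-1)$, both $a$ and $\tau_1=f_1g_1$ are bounded, and $\tau_2\to\infty$. The component of $\zeta$ in the second eigenspace is $(a-\tau_1\zeta)/(\tau_2-\tau_1)=O(1/\tau_2)$. So $\zeta^\top T\zeta$ and $\zeta^\top F\zeta$ both tend to $\lim\tau_1|\xi|^2$. With (B.3) this gives (B.5), and type II holds. ∎

### B.4 A non-Gaussian law has a transcendental fit

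Given $P,\tilde P\in\mathcal P$, let $\mathbb F$ be the field generated over $\mathbb C$ by $\xi$, $\eta$, $M$, $\tilde M$ and all their partial derivatives. An *analytic selection* is an analytic family of fits $(\kappa(x),\theta(x))$ on a connected open set of real $x$ with $\eta>0$.

The Newton–Puiseux theorem with parameters will be used in the following form. Suppose a function is algebraic over the meromorphic functions near the hyperplane $\eta=0$. Near a generic point of the hyperplane, each of its branches is a convergent Puiseux series in $\eta$, with coefficients holomorphic in the other variables. The point can be chosen real, and such that finitely many given leading coefficients do not vanish there.

**Lemma B.4.** *Let $P$ be non-Gaussian, with an analytic selection $(\kappa(x),\theta(x))$. Then*
$$(\kappa(x),\theta(x))\longmapsto(\kappa,\theta^*(x,\kappa)),$$
*where $\kappa$ on the right is an independent variable, defines an isomorphism of the fields they generate over $\mathbb F$.*

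*Proof.* First, $\det(\zeta,C\zeta)$ does not vanish identically, even on $\eta=0$. Indeed, let $K(\xi)=\log M(\xi,0)$ have homogeneous Taylor parts $K_j$, $j\ge2$. Then $C\xi=\nabla\sum_j(j-1)K_j$. If this were always parallel to $\xi$, then $K$ would be radial, and the marginals would force $P=N(0,I)$. Thus Lemmas B.2 and B.3 apply at generic points.

By the rank assertion of Lemma B.2, the selection has transcendence degree at most one over $\mathbb F$. Suppose that the degree is one. The selection is then a generic point of a curve over $\mathbb F$, and this curve is the only component of (B.2) through it. So a polynomial over $\mathbb F$ that vanishes at the selection vanishes on all solutions of (B.2) near $(x_0,\kappa(x_0),\theta(x_0))$, for generic $x_0$.

The solutions form an analytic manifold along the path of Lemma B.2. Hence the polynomial vanishes on the convex branch. This gives a surjection between two integral domains of transcendence degree one, which must be an isomorphism.

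It remains to show that degree zero makes $P$ Gaussian.

*Step 1: reduction to one variable.* If the selection is algebraic over $\mathbb F$, continue it analytically in $\Omega$ towards a generic real point $(\xi^0,0)$. Equation (B.4) persists, so Lemma B.3 applies. The limits $\kappa$ and $y$ satisfy polynomial equations whose coefficients are entire of finite order: divide the original equations by a power of $\eta$ and set $\eta=0$.

Restrict to the line $\xi=z\xi^0$. Then $M(z)=M(z\xi^0,0)$ is the moment generating function of a projection of $P$. Put $\alpha=zM'/M$, so that $\gamma=z\alpha'-\alpha$. The functions $\kappa,y,L$ are meromorphic on a finite branched covering of the $z$-plane, and
$$\gamma=y+\kappa(1-\kappa)y^2,\qquad L=\alpha+(\tfrac12-\kappa)y,\qquad \exp(2L)=M^2R, \tag{B.11}$$
with $R=\kappa^2$ or $R=\kappa^3/(\kappa-1)$. In Steps 2–5, *algebraic* means algebraic over $\mathbb C(z)$. Recall that the exponential of a nonconstant algebraic function is not algebraic.

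*Step 2: $L$ is algebraic.* Hadamard's factorisation has the following standard consequence. Given finitely many nonzero entire functions $f$ of finite order, there are $N$ and arbitrarily large radii $r$ such that
$$|\log|f||+|f'/f|+|f''/f|\le r^N\quad\text{on }|z|=r.$$
By the last equation in (B.11), $L$ has no poles. Bounding the roots of the polynomial equation for $R$ and enlarging $N$ gives $\operatorname{Re}L\le r^N$ over these circles, and hence over the discs.

The sum of $\operatorname{Re}\sqrt{r^N+1-L}$ over the sheets is a positive harmonic function on $|z|<r$. Harnack's inequality gives $L=O(r^N)$ over $|z|\le r/2$. The symmetric functions of the branches of $L$ are therefore polynomials.

*Step 3: $y$ is algebraic and has no finite poles.* By (B.11),
$$(y+2)^2=4\{(L-\alpha)^2+1+\gamma\}.$$
So $y$ is polynomially bounded over the same circles, and it suffices to exclude poles. These can occur only over a zero $z_0$ of $M$. There $\alpha$ has a simple pole, $\gamma$ has a double pole, $y=O(|z-z_0|^{-1})$, and $R\asymp M^{-2}$.

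If $\kappa\to\infty$, then $\kappa\asymp1/M$, and $y=(L-\alpha)/(\frac12-\kappa)$ is bounded. Otherwise $\kappa\to1$, and the first equation in (B.11) gives $\gamma=o(|z-z_0|^{-2})$, which is false.

*Step 4: $\kappa$ is algebraic.* Put $\beta=L-y/2$, so that $\alpha=\beta+\kappa y$. The first equation in (B.11) and the logarithmic derivative of the last give
$$zy\kappa'=y^2\kappa(1-\kappa)+(y-zy')\kappa+y+\beta-z\beta',\qquad z\kappa'\,\frac{d\log R}{d\kappa}=2(zL'-\beta-\kappa y).$$
If $\kappa$ were not algebraic, the two resulting expressions for $\kappa'$ would agree identically in $\kappa$. Setting $\kappa=0$ gives $z\beta'-\beta=y$.

For type I, the coefficients of $\kappa$ then give $y'/y+y'/2=1/z$, so $y\exp(y/2)$ is a nonzero multiple of $z$. This is impossible for algebraic $y$. For type II, setting $\kappa=1$ gives $y=cz$, where $c\ne0$ because $\gamma\not\equiv0$. Then $(\beta/z)'=c/z$, which is impossible for algebraic $\beta$.

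*Step 5: $M$ has no zeros.* Now $\alpha$ is both algebraic and meromorphic, hence rational. So
$$M=p(z)\exp(\sigma z^2/2+\nu z)$$
for a polynomial $p$ with $p(0)=1$. Since $M>0$ on the real axis, the degree $n$ of $p$ is even, and $\sigma$ and $\nu$ are real.

Suppose $n>0$. Then $\sigma>0$, since $|M|\le1$ on the imaginary axis. By (B.11), $L=\sigma z^2/2+\nu z+L_0$ for a constant $L_0$, and
$$R=\exp(2L_0)/p^2,\qquad \kappa y=\{y/2+\sigma z^2/2-L_0\}+zp'/p. \tag{B.12}$$
As $z\to\infty$, these give $\kappa\to0$ and $y\sim-\sigma z^2$. Since $\gamma\sim\sigma z^2$, (B.11) gives $\kappa y\to-2$, so $\kappa\asymp z^{-2}$. Thus $n=2$ for type I. Type II would give $n=3$, which is odd.

For type I, $\kappa$ is rational. So is $y$, which is then a polynomial by Step 3. Letting $z\to\infty$ shows that the expression in braces in (B.12) is the constant $-4$. At $z=0$, therefore, $\kappa y=-4$ and $\gamma=0$, which gives $y=-16/3$, $\kappa=3/4$ and $L_0=4/3$. This contradicts $\kappa(0)^2=\exp(2L_0)$.

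Hence $n=0$. The projections of $P$ in an open set of directions are thus Gaussian, so all $K_j$ with $j\ge3$ vanish, and $P$ is Gaussian. ∎

### B.5 Distinct fits are algebraically independent

**Theorem B.1.** *Let $P$ and $\tilde P$ be non-Gaussian, with analytic selections on a common open set. If $\mathbb F(\kappa,\theta)$ and $\mathbb F(\tilde\kappa,\tilde\theta)$ share an element that is transcendental over $\mathbb F$, then $P=\tilde P$ and $\theta=\tilde\theta$.*

*Proof.* By Lemma B.4, $\kappa$ is transcendental over $\mathbb F$, and $\mathbb E=\mathbb F(\kappa,\theta,\tilde\kappa,\tilde\theta)$ is finite over $\mathbb F(\kappa)$.

*Step 1: the two exponential equations are proportional.* This step follows the method of Ax (1971) and Rosenlicht (1976). On $\mathbb F(\kappa)$ let $\partial_0=\partial/\partial\kappa$, and let $\partial_1,\partial_2,\partial_3$ be the derivatives in $x$ at fixed $\kappa$. They extend uniquely to commuting derivations of $\mathbb E$. Put
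$$\lambda_j=2\partial_jL-\frac{\partial_j(M^2R)}{M^2R}\in\mathbb E,$$
and define $\tilde\lambda_j$ likewise.

Lemmas B.1 and B.4 give $\lambda_0\ne0$. They also give $\tilde\lambda_0\ne0$, because $\partial_0=(\partial_0\tilde\kappa)\,\partial/\partial\tilde\kappa$, and $\partial_0\tilde\kappa\neq0$ since $\tilde\kappa$ is transcendental. Put $c=\tilde\lambda_0/\lambda_0$.

The actual derivative along the selection is $d/dx_j=\partial_j+(d\kappa/dx_j)\,\partial_0$. Differentiating (B.4) for both laws gives $d\kappa/dx_j=-\lambda_j/\lambda_0$ and
$$\tilde\lambda_j=c\,\lambda_j,\qquad j=0,1,2,3. \tag{B.13}$$
Now $\partial_0\lambda_j=\partial_j\lambda_0$, and the same holds with tildes. It follows that $\lambda_0\,\partial_jc=\lambda_j\,\partial_0c$, that is, $dc/dx_j=0$. So $c$ is a nonzero constant.

*Step 2: passage to $\eta=0$.* Extend the isomorphism of Lemma B.4 to an embedding of $\mathbb E$ into the Puiseux series in $\eta$ near a generic real point $(\xi^0,\kappa^0)$ with $0<\kappa^0<1$. The embedding commutes with the $\partial_j$, so (B.13) persists, and $\theta$ becomes $\theta^*$. In particular $\partial_\eta\tilde\lambda$ is bounded, and Lemma B.3 applies to $(\tilde\kappa,\tilde\theta)$.

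Fix a real $\xi$ near $\xi^0$ and let $\eta\to0$. The limits $y,\tilde\kappa,\tilde y$ are algebraic functions of $\kappa$. They are therefore meromorphic on a compact Riemann surface, on which $d\tilde\lambda=c\,d\lambda$.

*Step 3: residues.* Put $u=1+\kappa y$. Then (B.5) gives
$$\kappa=\frac{u(u-1)}{\gamma+(u-1)^2},\qquad \kappa-1=\frac{u-1-\gamma}{\gamma+(u-1)^2},\qquad d\lambda=d\Big(\frac{1+\gamma}u-u\Big)-\frac{dR}R .$$
The same formulas hold with tildes, and $\gamma,\tilde\gamma>0$.

The multiple poles of $d\lambda$ are exactly the zeros and poles of $u$. A zero or pole of order $n$ gives a pole of order $n+1$, with the following residue.

| | zero of $u$ | pole of $u$ |
|---|---|---|
| Type I | $-2n$ | $0$ |
| Type II | $-3n$ | $n$ |

The convex branch has type I, and $u$ is nonconstant. So $d\lambda$, and hence $d\tilde\lambda$, has a multiple pole with residue zero. The second solution therefore has type I as well.

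Comparing orders and residues now shows that $u$ and $\tilde u$ have the same zeros and poles, with multiplicities, and that $c=1$. Thus $\tilde u/u$ is constant. The leading terms at a pole give $\tilde u=u$, and the leading terms at a zero give $\tilde\gamma=\gamma$.

*Step 4: conclusion.* It has been shown that $\xi^\top\nabla^2(K-\tilde K)\,\xi=0$ on an open set, and hence on $\mathbb R^2$. This says that $j(j-1)(K_j-\tilde K_j)=0$ for all $j\ge2$. So $P=\tilde P$.

Moreover $\tilde u=u$ and (B.6) give $(\tilde\kappa,\tilde\theta)\to(\kappa,\theta^*)$ as $\eta\to0$. By the implicit function theorem, $\tilde\theta=\theta^*(x,\tilde\kappa)$. Let $\lambda^*$ denote $\lambda$ on the convex branch. By (B.13) with $c=1$, the difference $\lambda^*(x,\tilde\kappa)-\lambda^*(x,\kappa)$ is constant in $\eta$, and it tends to zero. Lemma B.1 gives $\partial_\kappa\lambda^*\ne0$ at the generic base point. Hence $\tilde\kappa=\kappa$ and $\tilde\theta=\theta$. ∎
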